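\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Optimal Revision of Training Weights in Adaptive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Krichevsky--Trofimov (KT) coder primed with training data should
scale the training counts by a weight that depends on their mismatch
with the message. The mismatch is unknown, so the weight is revised
during coding. We determine what each revision is worth. Let $N$ be the
smaller of the training and message lengths. For memoryless sources
with probabilities bounded away from zero, the minimax excess
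redundancy over the best fixed weight, with at most $k\ge1$ revisions, is
\[
\ln\ln N+\ln^{(\lceil k/2\rceil+1)}N+O(1)
\]
nats, uniformly in $k$, where $\ln^{(j)}$ is the $j$-fold logarithm,
floored at one. Two revisions are thus no better than one, up to a
constant. Three are optimal to first order. About $2\ln^*N$ are
necessary and sufficient to come within a constant of the best code of
any kind. The weights $0$ and $1$ suffice. Revising at every doubling of
the prefix costs $(2+o(1))\ln\ln N$ at best, and the known plug-in rule
costs $\Omega(\ln N)$. When arbitrarily rare symbols are allowed, the
trade-off changes to $\Theta(k^{-1}\ln N+\ln\ln N)$.
\end{abstract}

\section{Introduction}

A primed coder commits to a level of trust in its training data before
it has seen the message. As symbols arrive, the evidence may turn
against the training data, and it may later turn back. Each change of
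trust means rebuilding the probability table. This paper asks how many
such changes are needed.

For a known mismatch the right level of trust is understood.
Reznik~\cite{Reznik} applies the power prior~\cite{IC} to the KT
estimator~\cite{KT} over $m=d+1$ symbols. For $\ell$ training symbols at
divergence $D$ from the message source, he obtains the weight
$d/(2\ell D+d)$, and shows that at small mismatch a preset schedule
does not improve on it to leading order. Beirami and Fekri~\cite{BF}
obtained a similar harmonic formula for sources with a known degree of
correlation. For unknown $D$, the paper~\cite{Reznik} offers two online
rules. A \emph{plug-in} loop re-estimates $D$ at times $1,2,4,\dots$ and
has no proved guarantee. A \emph{mixture} over weights loses at most
$\ln\ln\ell+O(1)$ nats against the best fixed weight, but in effect
changes its weight at every symbol. No converse is given, and the
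companion paper~\cite{ReznikPP} leaves open how to account for the
estimation of $D$ in the risk.

Here the number of revisions is treated as a resource. Call the
worst-case excess redundancy of a code over the best fixed weight its
\emph{premium}. We find the least premium for every revision budget, up
to an additive constant. Table~\ref{tab:main} lists the results. In
particular, the mixture's guarantee is met by a coder that switches the
training counts off and on at most $2\ln^*N$ times, where $\ln^*$ counts
the logarithms needed to reach one.

\begin{table}[ht]
\centering\small
\caption{Premium in nats for sources bounded away from zero;
$N=\min(\ell,n)$ and $n$ is the message length.}
\label{tab:main}
\begin{tabular}{ll}
\toprule
rule & premium\\
\midrule
training data ignored & $\frac d2\ln N+O(1)$\\
plug-in loop of~\cite{Reznik} & $\Omega(\ln N)$\\
best rule revising at doubling times & $(2+o(1))\ln\ln N$\\
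best rule with 1 or 2 revisions & $2\ln\ln N+O(1)$\\
best rule with 3 or 4 revisions & $\ln\ln N+\ln\ln\ln N+O(1)$\\
best rule with 5 or 6 revisions & $\ln\ln N+\ln\ln\ln\ln N+O(1)$\\
best code of any kind & $\ln\ln N+O(1)$\\
\bottomrule
\end{tabular}
\end{table}

The nearest construction outside this setting is the switch
distribution~\cite{EGR,PG}, which passes from a simple model to a
larger one at a doubly logarithmic cost. It averages over the switching
time and so never commits to one. Using a test to decide whether to pool
is the test-then-pool method of clinical trials~\cite{Viele}. Doubly
logarithmic delays in detecting a small deviation go back to
Farrell~\cite{Farrell}. Zhitlukhin~\cite{Zh} solves a Bayesian test of
two simple hypotheses in which the decision is reversed at threshold
crossings. Switching budgets have been studied for adversarial
experts~\cite{AT}, where the trade-off is polynomial. Iterated
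logarithms arise in round-limited communication~\cite{Brody}, where, as
here, a rarely reached stage can afford a much stricter test. To our
knowledge, the trade-off below has not been considered.

Section~\ref{sec:setting} defines the problem.
Section~\ref{sec:analysis} states the main theorem and proves its
converse. Section~\ref{sec:algs} constructs the optimal rule, and then
treats fixed update times and rare symbols.
Section~\ref{sec:concl} concludes.

\section{The Revisable KT Code}\label{sec:setting}

The training sequence $x_T$ has $\ell$ i.i.d.\ symbols from $P_T$ and
empirical distribution $q$. The message is independent of it and has $n$
i.i.d.\ symbols from $P_S$. Its prefix $x^t$ has counts $n_x(t)$ and
empirical distribution $p_t$. Both sources lie in
$\Delta_\eps=\{P:\min_xP(x)\ge\eps\}$. We fix $0<\eps<1/m$, except in
Section~\ref{sec:ladder}, where $\eps=0$.

The classical KT code $K$ predicts $x_{t+1}$ by
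$K_t(x)=(n_x(t)+\frac12)/(t+\frac m2)$. With weight $\xi_t\in[0,1]$ and
effective training length $\lambda_t=\xi_t\ell$, the prediction is
\begin{equation}\label{eq:kt}
Q_t(x)=\frac{\lambda_tq(x)+n_x(t)+\frac12}{\lambda_t+t+\frac m2}
=(1-\beta_t)q(x)+\beta_tK_t(x),\qquad
\beta_t=\frac{t+\frac m2}{\lambda_t+t+\frac m2}.
\end{equation}
Write $Q^{\lambda,q}$ for the code with constant $\lambda_t=\lambda$. A
\emph{selector} chooses $\xi_t$ as a function of $(x_T,x^t)$, knowing
$\ell$ and $n$. A \emph{revision} is a time $t\ge1$ with
$\xi_t\ne\xi_{t-1}$. The predictions~\eqref{eq:kt} fill a line segment
as $\xi_t$ varies, so every mixture over weights is itself a selector.

The redundancy of any code $Q$ is
$R(Q)=\E_{x_T}D(P_S^n\|Q(\cdot\mid x_T))$. Let $R^*$ be the least
redundancy of a constant weight chosen with knowledge of both sources.
Define
\[
\Pi(Q)=\sup_{P_T,P_S\in\Delta_\eps}\bigl[R(Q)-R^*\bigr],\qquad
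\Pi_k=\inf_Q\Pi(Q),
\]
the infimum running over selectors that make at most $k$ revisions on
every input. Put
\[
N=\min(\ell,n),\qquad L=L_0=\ln N,\qquad L_{j+1}=\max(1,\ln L_j),
\]
and let $\ln^*N$ be the least $j$ with $L_j=1$. Throughout, $N$ is large.
The positive constants $c,C$ may change from line to line. They, and the
constants in $O(\cdot)$, depend only on $m$ and $\eps$ unless stated
otherwise. Norms are Euclidean, and $D_s$ is the divergence between the
laws of the first $s$ symbols.

We use the standard inequalities
\[
\max\bigl(\tfrac12\|p-p'\|^2,\ \|\sqrt p-\sqrt{p'}\|^2\bigr)
\le D(p\|p')\le\chi^2(p\|p').
\]
For a message from any $P$, put $Y_t=tD(p_t\|P)$. Then
\begin{equation}\label{eq:basic}
\E\|p_t-P\|^2\le1/t,\qquad \E Y_t\le d,\qquad
\E D(P\|K_t)\le C/(t+1).
\end{equation}
For the last bound, the add-one predictor $A$ has
$\E\chi^2(P\|A)\le d/(t+1)$. Since $K_t\ge A/2$ and
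$\|K_t-A\|\le C/(t+1)$, we have
$\chi^2(P\|K_t)\le4\chi^2(P\|A)+C/(t+1)$. For $P\in\Delta_\eps$,
Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:hoeff}
\Pr\{p_t\notin\Delta_{\eps/2}\text{ for some }t\ge s\}\le Ce^{-cs}.
\end{equation}

\section{Redundancy Analysis}\label{sec:analysis}

We first need the expansion and harmonic law of~\cite{Reznik} with
uniform remainders. Let $H$ denote entropy.

\begin{lemma}\label{lem:stirling}
For every distribution $q$, every $\lambda\ge0$, and every $x^t$,
\[
-\ln Q^{\lambda,q}(x^t)=tH(p_t)+\Psi_t
+\frac d2\ln\frac{\lambda+t+1}{\lambda+1}+O(1),
\]
where $\Psi_t=\min_{p'}\{\lambda D(q\|p')+tD(p_t\|p')\}$ and the
remainder depends only on $m$.
\end{lemma}

\begin{proof}
The probability equals
$\frac{\Gamma(\lambda+m/2)}{\Gamma(\lambda+t+m/2)}
\prod_x\frac{\Gamma(\lambda q(x)+n_x(t)+1/2)}{\Gamma(\lambda q(x)+1/2)}$.
Uniformly in $a\ge0$, Stirling's formula gives
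$\ln\Gamma(a+\frac j2)=a\ln a-a+\frac{j-1}2\ln(a+1)+O(1)$ for $j=1,m$.
Substitute, and note that
$\Psi_t=(\lambda+t)H\bigl(\frac{\lambda q+tp_t}{\lambda+t}\bigr)
-\lambda H(q)-tH(p_t)$.
\end{proof}

\begin{lemma}[The benchmark]\label{lem:oracle}
Let $\eta=\|\sqrt{P_T}-\sqrt{P_S}\|^2$ and $1/\nu=1/N+\eta$. On the whole
simplex,
\[
R(K)=\tfrac d2\ln n+O(1),\qquad R(K)-R^*\le\tfrac d2\ln\nu+O(1).
\]
On $\Delta_\eps$ with $\eps>0$, the inequality is an equality up to
$O(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stirling} and~\eqref{eq:basic}, a constant $\lambda$
has redundancy $\E\Psi_n+\frac d2\ln\frac{\lambda+n+1}{\lambda+1}+O(1)$.
Take $\lambda=0$ for the first claim. Next put
$\mu=\min(\lambda,n)\le N$. The triangle inequality for square roots,
along $P_T,q,p',p_n,P_S$, gives $\E\Psi_n\ge\mu\eta/4-2d$. Also
$\mu\eta\ge(\mu+1)/\nu-4$. The redundancy is therefore at least
\[
\frac{\mu+1}{4\nu}+\frac d2\ln\frac n{\mu+1}-O(1)
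\ \ge\ \frac d2\ln\frac n\nu-O(1).
\]
For equality take $\lambda=\nu$ and $p'=P_S$. Then
$\E\Psi_n\le\nu D(P_T\|P_S)+2d$, and $D(P_T\|P_S)\le C\eta$ on
$\Delta_\eps$.
\end{proof}

\begin{theorem}[Revision law]\label{thm:main}
Uniformly in $k\ge1$, $\ell$ and $n$,
\[
\Pi_k=L_1+L_{\lceil k/2\rceil}+O(1).
\]
The value is attained by a selector that uses only the weights $0$ and
$1$ and does not know $\eps$. Moreover, every code, of the
form~\eqref{eq:kt} or not, has $\Pi(Q)\ge L_1-O(1)$.
\end{theorem}

\begin{corollary}
The least premium among all codes is $\ln\ln N+O(1)$. A budget $k=k(N)$
attains it up to $O(1)$ if and only if $k\ge2\ln^*N-O(1)$.
\end{corollary}

The formula has a simple reading. The mismatch can lie on any of about
$L$ scales, and naming the scale costs $\ln L$. A coder that drops the
training data by mistake, and cannot restore them, loses order $L$ nats.
Raising its alarm threshold by $a$ costs $a$ nats and reduces this risk
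to $Le^{-a}$, so the best margin is $a=\ln L$. Two more revisions allow
one mistake to be undone. The stake of the first alarm is then only
$\ln L$, its best margin is $\ln\ln L$, and so on.

The rest of this section shows that no selector does better, whatever
intermediate weights it uses. Achievability is proved in
Section~\ref{sec:hyst}.

\subsection{Converse: Averaging over the Mismatch}

Let $u$ be the uniform distribution and $U$ its i.i.d.\ law. Fix $P_T=u$,
and draw $P_S=\theta$ from a prior $\pi$ with message law
$M=\int\theta^n\,d\pi$. We use the usual decomposition behind
redundancy--capacity bounds (see~\cite{MF}):
\begin{equation}\label{eq:decomp}
\int D_s(\theta\|Q)\,d\pi=I(\theta;x^s)+D_s(M\|Q).
\end{equation}
A \emph{shell prior of width $z$} has density proportional to
$\|\theta-u\|^{-d}$ on a set
$\{\varrho e^{-z}\le\|\theta-u\|^2\le\varrho\}\subset\Delta_\eps$, where
$\varrho e^{-z}\ge1/N$.

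\begin{lemma}\label{lem:shell}
For every code and every shell prior,
$\Pi(Q)\ge\ln z+\E_{x_T}D_n(M\|Q)-O(1)$.
\end{lemma}

\begin{proof}
The prior has differential entropy
$\ln z+\frac d2\E\ln\|\theta-u\|^2+O(1)$. Since
$\E\|\theta-p_n\|^2\le1/n$, the Gaussian bound limits the entropy of
$\theta$ given $x^n$ to $-\frac d2\ln n+O(1)$. So
$I(\theta;x^n)\ge\ln z+\frac d2\E\ln(n\|\theta-u\|^2)-O(1)$. On the shell,
Lemma~\ref{lem:oracle} gives $R^*\le\frac d2\ln(n\|\theta-u\|^2)+O(1)$.
Now apply~\eqref{eq:decomp}.
\end{proof}

A shell of width $L/2$ proves the last claim of Theorem~\ref{thm:main}.
That claim also gives the converse when $\lceil k/2\rceil>\ln^*N$. So
assume $J=\lceil k/2\rceil\le\ln^*N$.

Call $x_T$ \emph{typical} if $\|q-u\|\le N^{-1/3}$. This has probability
at least $1-N^{-1/3}$. If $x_T$ is typical, $s\le N^{1/4}$, and
$D_s(M\|U)=o(1)$, then every selector satisfies
\begin{equation}\label{eq:early}
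D_s(M\|Q)\ge\tfrac18\,\E_M\sum_{t<s}\beta_t^2\|K_t-u\|^2-o(1).
\end{equation}
Indeed, if $p'$ is the prediction of $M$ at step $t$, then
\[
D(p'\|Q_t)\ge\tfrac14\|Q_t-u\|^2-D(p'\|u),\qquad
\|Q_t-u\|^2\ge\tfrac12\beta_t^2\|K_t-u\|^2-\|q-u\|^2,
\]
and~\eqref{eq:early} follows by the chain rule.

\subsection{Converse: the Cost of One Block}

Fix a typical $x_T$ and a selector with at most $k$ revisions. Put
\[
\Lambda=\lceil e^{\sqrt L}\rceil,\qquad B=\ln\Lambda,\qquad
r=\lfloor\sqrt L/5\rfloor,\qquad t_b=\Lambda^b,
\]
so that $t_{r+2}\le N^{1/4}$. For $1\le b\le r$, \emph{block $b$} consists
of the steps $t_b\le t<t_{b+1}$. Let $M_b$ be the message law of the
shell $\Lambda^{-b-2/3}\le\|\theta-u\|^2\le\Lambda^{-b-1/3}$, of width
$B/3$. These sources become distinguishable from $u$ during block $b$.
Define three indicators:
\begin{itemize}\setlength{\itemsep}{1pt}
\item $X_b=1$ if $\lambda_t<t_{b+2}$ at some step of block $b$;
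\item $Z_b=1$ if $\lambda_t\le t_b$ at every step of block $b$;
\item $F_b=1$ if $\lambda_{t_b}\ge t_{b+2}$ and all $k$ revisions have
been made by time $t_b$.
\end{itemize}

\begin{lemma}\label{lem:block}
There is a constant $c_0>0$ such that, for every function
$A_b\in[1,L^2]$ of $x^{t_b}$,
\[
D_n(M_b\|Q)\ge\E_U\Bigl[\ln A_b-A_bX_b+c_0B\sum_{b'<b}Z_{b'}+LF_b\Bigr]-O(1).
\]
\end{lemma}

\begin{proof}
Write $\omega$ for any quantity of order $e^{-cB}$. It absorbs powers of
$L$. Each $\theta$ in the shell has
$D_{t_b}(\theta\|U)\le m\Lambda^{-1/3}$, and by convexity so does $M_b$.
Their laws of $x^{t_b}$ are therefore within $\omega$ of $U$ in total
variation.

\emph{An exhausted budget.} Suppose $\E_UF_b\ge1/L$. Take $\theta$ in the
shell and $t_{b+1}/2\le t<t_{b+1}$. By Chebyshev's inequality,
$\|K_t-u\|\le2\|\theta-u\|$ with $\theta$-probability $1-\omega$. If also
$F_b=1$, then $\beta_t\le2/\Lambda$, so $\|Q_t-u\|\le\|\theta-u\|/2$ and
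$D(\theta\|Q_t)\ge\|\theta-u\|^2/8$. Summing gives
$D_{t_{b+1}}(\theta\|Q)\ge c\Lambda^{1/3}/L$. The counts are sufficient
for $\theta$, so $I(\theta;x^{t_{b+1}})\le dL$. By~\eqref{eq:decomp},
$D_n(M_b\|Q)\ge L^2$, which proves the lemma in this case. Otherwise
$\E_ULF_b\le1$, and this term may be dropped. We bound the contributions
of the prefix and of block $b$ to the chain rule.

\emph{The prefix.} Under $U$, the process $S_t=n_1(t)-t/m$ is a centered
random walk, and $\|K_t-u\|\ge|S_t|/(t+m/2)$. Let $s\ge\Lambda$. By
Donsker's theorem, with conditional probability at least $c$ given $x^s$,
the increment $S_t-S_s$ has size at least $\sqrt s$, and sign not opposite
to $S_s$, throughout $[2s,3s)$. In that event
$\sum_{s\le t<3s}\|K_t-u\|^2\ge1/16$. Each block contains
$\lfloor B/\ln3\rfloor$ disjoint intervals $[s,3s)$. By binomial
domination, with probability $1-\omega$ every block has
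$\sum\|K_t-u\|^2\ge cB$. On a block with $Z_{b'}=1$ we have
$\beta_t\ge\frac12$. Apply~\eqref{eq:early}, keep $cB$ from each such
block, and pass from $M_b$ to $U$:
\[
D_{t_b}(M_b\|Q)\ge c_0B\,\E_U\sum_{b'<b}Z_{b'}-o(1).
\]

\emph{The block.} Let
$\mathcal A=\{\|p_{t_{b+1}}-u\|^2\ge\frac14\Lambda^{-b-2/3}\}$.
Chebyshev's inequality gives $M_b(\mathcal A)\ge1-\omega$ and
$U(\mathcal A)\le\omega$. Use the variational inequality
$D(M\|Q)\ge\E_Mf-\ln\E_Qe^f$, conditionally on $x^{t_b}$, with
$f=1_{\mathcal A}\ln A_b$. The conditional divergence over block $b$ is
at least
$M_b(\mathcal A\mid x^{t_b})\ln A_b-A_bQ(\mathcal A\mid x^{t_b})$. Its mean
under $M_b$ is thus at least
\[
\E_U\bigl[\ln A_b-A_bQ(\mathcal A\mid x^{t_b})\bigr]-\omega.
\]
Let $\widetilde Q$ predict by $Q_t$ at those steps of block $b$ for which
$\lambda_{t_b},\dots,\lambda_t$ are all at least $t_{b+2}$, and by $u$ at
all other steps. Convexity and~\eqref{eq:basic} give
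\[
D_{t_{b+1}}(U\|\widetilde Q)\le\sum_{t<t_{b+1}}
\Bigl[D(u\|q)+\frac{t+m/2}{t_{b+2}}\,\E_UD(u\|K_t)\Bigr]\le\omega.
\]
Given $x^{t_b}$, the laws $Q$ and $\widetilde Q$ agree in the block until
$\lambda_t$ first falls below $t_{b+2}$. Hence
\[
\E_U\bigl[A_bQ(\mathcal A\mid x^{t_b})\bigr]
\le\E_{\widetilde Q}\bigl[A_b(X_b+1_{\mathcal A})\bigr]
\le\E_U[A_bX_b]+\omega.
\]
Adding the two contributions proves the lemma.
\end{proof}

\subsection{Converse: Counting Revisions}

The multipliers $A_b$ are still free. A suitable choice makes the rest
of the argument deterministic.

\begin{lemma}\label{lem:path}
The $A_b$ can be chosen so that, on every message,
\[
\Phi=\sum_{b=1}^r\bigl[\ln A_b-A_bX_b+c_0B(r-b)Z_b+LF_b\bigr]
\ge r(\ln r+L_J)-O(r).
\]
\end{lemma}

\begin{proof}
Call block $b$ \emph{warm} if $\lambda_{t_b}\ge t_{b+2}$, \emph{cold} if
$Z_b=1$, and \emph{exceptional} otherwise. An exceptional block contains
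a revision or has a constant $\lambda\in(t_b,t_{b+2})$. Each of the at
most $k+1$ values of $\lambda$ lies in at most two such ranges. So at most
$\kappa=3k+2$ blocks are exceptional.

Call a warm block with $X_b=1$ an \emph{alarm}. It contains a downward
revision, and an upward one must occur by the start of the next warm
block. A warm block preceded by $i$ alarms therefore starts with at least
$2i$ revisions spent. Hence $i\le J$. If $i=J$, then $k=2J$, $F_b=1$ and
$X_b=0$. In particular there are at most $J$ alarms.

Put $v_b=(r-b)/r$, $w_b=\sum_{b+\kappa<b'\le r}v_{b'}$, and
$\alpha=\min(1/4,c_0/18)$. On a warm block preceded by $i<J$ alarms, set
\[
A_b=1+\alpha w_bL_{J-i-1}.
\]
On all other blocks set $A_b=1$. This is a function of $x^{t_b}$ with
values in $[1,L^2]$.

Since $v_b$ decreases, $w_b$ is at most the sum of $v_{b'}$ over the
nonexceptional blocks after $b$. So, apart from a total of $r$, the terms
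$A_bX_b$ can be charged to later nonexceptional blocks. Such a block $b$,
preceded by $i$ alarms, is charged nothing if $i=0$, and otherwise
\[
\alpha v_b(L_{J-1}+\dots+L_{J-i})\le2\alpha v_bL_{J-i}.
\]
Here we used $L_{j+1}=\ln L_j\le L_j/2$ for $j+1<\ln^*N$. If $w_b>0$, the
block retains at least $\ln w_b+L_J-C$ after paying its charge:
\begin{itemize}\setlength{\itemsep}{1pt}
\item A warm block with $i<J$ has $\ln A_b\ge\ln w_b+L_{J-i}-C$. This
suffices for $i=0$. For $i\ge1$ the charge is at most $L_{J-i}/2$, and
$L_{J-i}/2\ge\ln L_{J-i}\ge L_J-1$.
\item A warm block with $i=J$ has $F_b=1$ and retains at least $L/2$.
\item A cold block retains at least
$(c_0Br-2\alpha L)v_b\ge\alpha Lv_b\ge\alpha\sqrt L$, because $Br\ge L/6$
and $v_b\ge1/r$.
\end{itemize}
In the last two cases, use $\ln w_b+L_J\le2L_1$. The $O(\kappa)$ blocks
that are exceptional or have $w_b=0$ retain at least $-L_1$ each, and
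$\kappa L_1=o(r)$. Finally $w_b\ge(r-b-\kappa-1)^2/(2r)$ for
$b\le r-\kappa-2$, so the sum of $\ln w_b$ over these $b$ is at least
$r\ln r-O(r)$.
\end{proof}

Summing Lemma~\ref{lem:block} over $b$ gives
$\sum_bD_n(M_b\|Q)\ge\E_U\Phi-O(r)$ for typical $x_T$. Other training
sequences contribute nonnegative divergences. Average
Lemma~\ref{lem:shell} over $b$ and apply Lemma~\ref{lem:path}:
\[
\Pi(Q)\ge\ln(B/3)+\ln r+L_J-O(1)=L_1+L_J-O(1).
\]
This is the converse of Theorem~\ref{thm:main}.

\section{Implementations}\label{sec:algs}

Three selectors follow. The first attains Theorem~\ref{thm:main}, the
second works on a fixed schedule, and the third tolerates rare symbols.
The first two monitor the likelihood-ratio statistic $G_t$ against a
base threshold $h$:
\[
G_t=tD(p_t\|q),\quad G_0=0,\qquad h=L_1+\tfrac d2\ln L_1.
\]
The threshold is chosen so that $h^{d/2}e^{-h}\le C/L$.

For their analysis, write $P=P_S\in\Delta_\eps$, condition on a training
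sequence with $q\in\Delta_{\eps/2}$, and put $\delta=D(P\|q)$. We have
$G_t=Y_t+t\delta+t\sum_x(p_t(x)-P(x))\ln\frac{P(x)}{q(x)}$ and
$|\ln\frac{P(x)}{q(x)}|\le C\sqrt\delta$. Therefore
\begin{equation}\label{eq:GY}
|G_t-Y_t-t\delta|\le C\sqrt{t\delta\,Y_t}.
\end{equation}
We also need a boundary-crossing bound of a classical type~\cite{Lai}:
for $s>0$ and $y\ge1$,
\begin{equation}\label{eq:max}
\Pr\Bigl\{\max_{s\le t\le2s}Y_t\ge y\Bigr\}\le Cy^{d/2}e^{-y}.
\end{equation}
The method of mixtures~\cite{Robbins} gives a short proof. We may assume
$y$ large. The ratio $Q^{\lambda,P}(x^t)/P(x^t)$ is a nonnegative
martingale of mean one. By Lemma~\ref{lem:stirling}, its logarithm is
$Y_t-\Psi_t-\frac d2\ln\frac{\lambda+t+1}{\lambda+1}+O(1)$. If $s\le Cy$,
take $\lambda=0$. Otherwise take $\lambda=s/y$. In the second case,
\eqref{eq:hoeff} gives $p_t\in\Delta_{\eps/2}$ throughout, except with
probability $Ce^{-y}$, and then $\Psi_t\le\lambda D(P\|p_t)\le CY_t/y$. In
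both cases $Y_t\ge y$ makes the logarithm at least $y-\frac d2\ln y-C$.
Ville's maximal inequality gives~\eqref{eq:max}.

Let $\mathcal B$ be the event that $G_t\ge h$ and
$p_t\notin\Delta_{\eps/2}$ for some $t$. Since $G_t\le t\ln(2/\eps)$,
\eqref{eq:hoeff} gives $\Pr(\mathcal B)\le Ce^{-ch}$.

\begin{lemma}[False alarms]\label{lem:alarms}
For a small constant $c_1\le\frac12$, put $T_0=\min(N,1/(h\delta))$ and
$T=\min(N,c_1h/\delta)$. For $0\le a\le2h$:
\begin{itemize}\setlength{\itemsep}{1pt}
\item[(a)] $\Pr\{G_t\ge h+a\}\le Ce^{-a}/L$ for $t\le T_0$, and
$\Pr\{\max_{t\le T_0}G_t\ge h+a\}\le Ce^{-a}$;
\item[(b)] $\Pr\{G_t\ge h\text{ for some }T_0<t\le T\}\le Ce^{-ch}$;
\item[(c)] $\Pr\{G_s\ge h+a,\ G_t\le h\text{ for some }s<t\le N\}
\le Ce^{-a}+Ce^{-ch}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t\le T_0$, \eqref{eq:GY} shows that $G_t\ge h+a$ forces
$Y_t\ge h+a-C$. By~\eqref{eq:max}, this has probability at most
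$Ce^{-a}/L$ on each of $O(L)$ dyadic intervals, which proves (a). For
$t\le T$ and $c_1$ small, $G_t\ge h$ forces $Y_t\ge h/2$. The range
$(T_0,T]$ meets $O(\ln h)$ dyadic intervals, which proves (b).

For (c), the case $s\le T$ is covered by (a) and (b). For a large constant
$C_1$ and $t\ge C_1h/\delta$, the inequality $G_t\le h$ forces
$Y_t\ge ct\delta$. Summing~\eqref{eq:max} over dyadic intervals bounds
this case by $Ce^{-ch}$. It remains to treat $s$ and $t$ both in the
window $[c_1h/\delta,\,C_1h/\delta]$.

We run time backward. Let
\[
W_t=\frac{\prod_xn_x(t)!}{t!\,\prod_xq(x)^{n_x(t)}},
\]
the reciprocal of the $q$-probability of the observed counts. Given the
counts at times $t,t+1,\dots$, the symbol $x_t$ equals $x$ with
probability $n_x(t)/t$. Deleting it multiplies $W_t$ by $tq(x)/n_x(t)$. So
the conditional mean of $W_{t-1}$ is
$W_t\sum_{x:n_x(t)>0}q(x)\le W_t$, and $W$ is a backward supermartingale.
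By Stirling's formula, $\ln W_t\le G_t+\frac d2\ln t+O(1)$, with equality
up to $O(1)$ when $p_t\in\Delta_{\eps/2}$.

The last time $t^\circ$ in the window with $G_{t^\circ}\le h$ is a
backward stopping time. The endpoints of the window have bounded ratio.
Outside $\mathcal B$, the event in question therefore forces
$W_s\ge ce^aW_{t^\circ}$ for some $s<t^\circ$. By the maximal inequality
started at $t^\circ$, this has probability at most $Ce^{-a}$.
\end{proof}

Finally, consider any selector with weights in $\{0,1\}$ that vanish after
time $CN$. Let $\mathcal G$ be its expected gain in code length over $K$,
given $x_T$. When $\xi_t=1$, convexity gives
$D(P\|Q_t)\le\delta+\frac{t+m/2}{\ell}D(P\|K_t)$. By~\eqref{eq:basic} and
$N\le\ell$,
\begin{equation}\label{eq:gain}
\mathcal G\ge\E\sum_t\xi_t\bigl[D(P\|K_t)-\delta\bigr]-O(1)
=\E\sum_t\xi_t\ln\frac{q(x_{t+1})}{K_t(x_{t+1})}-O(1).
\end{equation}
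To prove $\Pi(Q)\le V+O(1)$ for some $V\ge0$, it is enough to show
\begin{equation}\label{eq:target}
\mathcal G\ge\tfrac d2\ln\min(N,1/\delta)-V\qquad
\text{for all }q\in\Delta_{\eps/2}.
\end{equation}
Indeed, $\delta\le C\|P-q\|^2$ for these $q$, and
$\E\|P-q\|^2\le4\eta+1/\ell$. The other training sequences have
probability at most $Ce^{-c\ell}$ and cost $O(\ell\ln\ell)$. Jensen's
inequality for $-\ln(1/N+C\|P-q\|^2)$ then gives
$R(K)-R(Q)\ge\frac d2\ln\nu-V-O(1)$, and Lemma~\ref{lem:oracle} applies.

\subsection{Hysteresis: the Optimal Selector}\label{sec:hyst}

Let $J=\min(\lceil k/2\rceil,\ln^*N)$, and fix the increasing margins
\[
a_i=L_{J+1-i}+i,\qquad i=1,\dots,J.
\]
The selector starts at full weight. During its $i$th period at full
weight, it drops the weight to $0$ as soon as $G_t\ge h+a_i$. If $i<J$, it
restores the weight to $1$ as soon as $G_t\le h$. From time $N$ on, the
weight is $0$ in any case. This uses at most $2J-1\le k$ revisions.

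\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
Let the periods at full weight be $[\sigma_{i-1},\tau_i)$ for
$i=1,\dots,i_*$, with $\sigma_0=0$, and put $\tau=\tau_{i_*}$. The margins
satisfy
\[
a_i\le2h,\qquad a_{i+1}e^{-a_i}\le(i+2)e^{-i},\qquad e^{-a_J}\le1/L.
\]
Reaching period $i+1$ requires the event of Lemma~\ref{lem:alarms}(c) with
$a=a_i$. Hence
\begin{equation}\label{eq:periods}
\E\sum_{i<i_*}a_{i+1}\le C\sum_{i<J}a_{i+1}(e^{-a_i}+e^{-ch})=O(1),
\end{equation}
and in particular $\E i_*=O(1)$. Lemma~\ref{lem:stirling} gives
$\ln\frac{q(x^t)}{K(x^t)}=\frac d2\ln(t+1)-G_t+O(1)$. Applying this at both
ends of each period turns~\eqref{eq:gain} into
\begin{equation}\label{eq:three}
\mathcal G\ge\frac d2\,\E\sum_t\xi_t\ln\frac{t+2}{t+1}
-\E\sum_{i<i_*}(G_{\tau_i}-G_{\sigma_i})-\E G_\tau-O(1).
\end{equation}
We bound the three terms in turn.

\emph{Time at full weight.} For $t<N$, the weight is $0$ only if $G_t>h$,
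or if $G_s\ge h+a_J$ for some $s\le t$. By Lemma~\ref{lem:alarms},
$\Pr\{\xi_t=0\}$ is at most $C/L$ for $t\le T_0$ and at most $Ce^{-ch}$ for
$T_0<t<T$, provided $t<N$. Since $T/T_0\le h^2$, we get
$\sum_{t<T}\Pr\{\xi_t=0\}/(t+1)=O(1)$. The first term is thus at least
$\frac d2\ln T-O(1)$.

\emph{Reversed alarms.} Since
$G_t=\max_\theta\ln(\theta(x^t)/q(x^t))$,
\[
\ln p_{t-1}(x_t)\le G_t-G_{t-1}\le\ln(2/\eps),
\]
the left inequality holding for $t\ge2$. So $G_{\tau_i}\le h+a_i+C$
always. Outside $\mathcal B$ we also have $G_{\sigma_i}\ge h-C$ for
$1\le i<i_*$. On $\mathcal B$ the sum is $O(Jh)$.
By~\eqref{eq:periods}, the expected sum is $O(1)$.

\emph{The last period.} If $T<N$, then~\eqref{eq:periods} gives
$\E G_\tau\le h+a_1+O(1)$. The term $\frac d2\ln L_1$ in $h$ cancels
against $T=c_1h/\delta$, leaving
\[
\tfrac d2\ln T-\E G_\tau\ge\tfrac d2\ln(1/\delta)-L_1-L_J-O(1).
\]
If $T=N$, then $\Pr\{\tau<N\}\le\Pr\{\xi_{N-1}=0\}\le Ce^{-ch}$. So
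$\E G_\tau\le\E G_N+O(1)\le N\delta+O(1)\le L_1+O(1)$.

In both cases~\eqref{eq:three} gives~\eqref{eq:target} with
$V=L_1+L_J+O(1)$, and $L_J=L_{\lceil k/2\rceil}$.
\end{proof}

\subsection{Plug-in: Revisions on a Fixed Schedule}\label{sec:sched}

The hysteresis selector chooses when to revise. The plug-in loop
of~\cite{Reznik} revises at $t=1,2,4,\dots$, setting
\[
\xi_t=\frac d{2\ell\hat D_t+d},\qquad
\hat D_t=\Bigl[D(\tilde q\|K_t)-\frac d2\Bigl(\frac1\ell+\frac1t\Bigr)\Bigr]_+,
\]
where $\tilde q$ is the KT-smoothed training distribution. To first order,
no use of this schedule improves on a single well-timed revision. In this
subsection constants may also depend on $\rho$.

\begin{theorem}[Geometric schedules]\label{thm:sched}
Fix $\rho>1$. Among selectors that revise only at the times
$s_j=\lceil\rho^j\rceil$, $j\ge0$, the least premium is
$(\rho+o(1))\ln\ln N$. The plug-in loop has premium at least $c\ln N$.
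\end{theorem}

\begin{proof}
\emph{Achievability.} Start at full weight. On $[s_j,s_{j+1})$, use weight
$1$ if $s_j<N$ and $G_{s_j}<h+\ln h$, and weight $0$ otherwise. For
$t<T_0$, Lemma~\ref{lem:alarms}(a) gives $\Pr\{\xi_t=0\}\le C/(hL)$.
Splitting at $Y_t=3h$ and using~\eqref{eq:max}, we get
$\E[(1-\xi_t)(Y_t+1)]\le C/L$. Now $D(P\|K_t)\le C(Y_t+1)/(t+1)$ when
$p_t\in\Delta_{\eps/2}$, and $D(P\|K_t)\le\ln(2t+m)$ always.
By~\eqref{eq:hoeff} and Lemma~\ref{lem:oracle},
\[
\E\sum_t\xi_tD(P\|K_t)\ge\sum_{t<T_0}\E D(P\|K_t)-O(1)
\ge\tfrac d2\ln T_0-O(1).
\]
Fix $\zeta>0$. Intervals with $s_j\delta\le(1+\zeta)h$ contribute at most
$\rho(1+\zeta)h+O(1)$ to $\delta\,\E\sum_t\xi_t$. On a later interval,
full weight forces $Y_{s_j}\ge c_\zeta s_j\delta$ by~\eqref{eq:GY}.
By~\eqref{eq:max}, these intervals contribute $O_\zeta(1)$ in total.
So~\eqref{eq:gain} gives~\eqref{eq:target} with
$V=\rho(1+\zeta)h+O_\zeta(\ln h)$. Let $\zeta\to0$.

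\emph{The cost of low weights.} Let
$\mathcal J=\{j:N^{1/10}\le s_j\le N^{1/5}\}$, which has at least $cL$
elements. For $g\ge1$, let $\varphi_j$ be the probability, when both
sources equal $u$, that $x_T$ is typical and $\lambda_{s_j}\le gs_j$. We
claim
\begin{equation}\label{eq:null}
\Pi(Q)\ge cg^{-2}\sum_{j\in\mathcal J}\varphi_j-O(1).
\end{equation}
Use the shell $1/N\le\|\theta-u\|^2\le e/N$. On prefixes of length at most
$N^{1/4}$, its likelihood ratio to $U$ is $1+o(1)$ uniformly. If
$\lambda_{s_j}\le gs_j$, then $\beta_t\ge1/(2g)$ on $[s_j,s_{j+1})$. Given
$x^{s_j}$, the $U$-mean of $\sum\|K_t-u\|^2$ over this interval is at least
$c\sum(t-s_j)/t^2\ge c$, from the variance of the new symbols alone.
Lemma~\ref{lem:shell} and~\eqref{eq:early} give~\eqref{eq:null}.

For the plug-in loop, take $x_T$ typical and $t=s_j$ with
$j\in\mathcal J$. By the central limit theorem, $2tD(\tilde q\|K_t)$ tends
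in law to $\chi^2_d$ under $U$, uniformly. When it exceeds $3d$, we have
$\hat D_t\ge d/(2t)$ and $\lambda_t\le t$. So $\varphi_j\ge c$ for $g=1$,
and~\eqref{eq:null} gives $\Pi\ge cL$.

\emph{Converse.} We may assume $\Pi(Q)\le\rho L_1$. Take $g=L_1$
in~\eqref{eq:null}. Some run of $\lceil L_1\rceil$ consecutive indices in
$\mathcal J$ then has $\sum\varphi_j=O(L_1^4/L)$. Let $j$ be its last
index, and $\mathcal A$ the union of the corresponding events. Fix
$0<\gamma<1$, and take the shell with $\varrho=2\gamma L_1/(ms_j)$ and width
$\ln(1/\gamma)$. On it,
\[
(\gamma^2-o(1))L_1\le s_jD(\theta\|u)\le(\gamma+o(1))L_1.
\]
Under $\theta$, the log-likelihood ratio of $x^{s_j}$ has variance
$O(L_1)$. Hence
$\Pr_\theta(\mathcal A)\le L^{(1+\gamma)/2}\Pr_u(\mathcal A)+o(1)=o(1)$.

The run covers the steps $s_j/L_1\le t<s_{j+1}$. At each of them,
$\E_\theta\|K_t-u\|^2\le C\|\theta-u\|^2$. If $x_T$ is typical and
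$\mathcal A$ fails, then $\beta_t\le C/L_1$. Thus
$\|Q_t-u\|/\|\theta-u\|\to0$ in probability, uniformly, and
$\E D(\theta\|Q_t)\ge(1-o(1))D(\theta\|u)$. Summing,
$\E_{x_T}D_{s_{j+1}}(\theta\|Q)\ge(\rho\gamma^2-o(1))L_1$.

On the other hand, $I(\theta;x^{s_{j+1}})=O(\ln L_1)$. This follows
from~\eqref{eq:decomp} and Lemma~\ref{lem:stirling} for the code
$Q^{\lambda,u}$ with $\lambda=s_j/L_1$, for which
$\E\Psi\le\lambda D(u\|\theta)+d=O(1)$. Now~\eqref{eq:decomp} and
Lemma~\ref{lem:shell} give $\Pi(Q)\ge(\rho\gamma^2-o(1))L_1$. Let
$\gamma\to1$.
\end{proof}

Each interval of the plug-in loop is argued in~\cite{Reznik} to cost a
bounded amount. Theorem~\ref{thm:sched} shows that, for nearly matched
training data, such costs accumulate over order $\ln N$ intervals.

\subsection{Ladder: Sources with Rare Symbols}\label{sec:ladder}

The assumption $\eps>0$ is essential. At full weight, one symbol absent
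from the training data costs about $\ln\ell$ nats before any test can
react. The remedy is to raise the weight in steps.

\begin{theorem}[The whole simplex]\label{thm:ladder}
For $\eps=0$, uniformly in $k\ge1$,
\[
c\Bigl(\frac{\ln N}k+\ln\ln N\Bigr)\le\Pi_k\le\frac{\ln N}k+C\ln\ln N.
\]
\end{theorem}

\begin{proof}
\emph{Achievability.} We may assume $k\le L$. Put $N'=N/L^4$ and
$s_j=(N')^{j/k}$. For $t<N'$, let the code $Q'$ use $\lambda_t=L^4s_j$,
where $j\ge1$ is least with $t<s_j$. Follow $Q'$ until the first time
$\tau$ at which $t\ge N'$ or
\[
\ln\frac{K(x^t)}{Q'(x^t)}+\frac d2\ln(t+1)\ge9L_1.
\]
From then on use weight $0$. This takes at most $k$ revisions. In one
step, $K/Q'$ grows by a factor at most $1/\beta_t\le1+L^4N^{1/k}$. Since
the test had not fired at time $\tau-1$,
\[
R(K)-R(Q)\ge\tfrac d2\,\E\ln\tau-L/k-CL_1.
\]
By Lemma~\ref{lem:oracle}, it suffices to show
$\Pr\{\tau<\nu/L^4\}\le C/L$.

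Replace the message source by $q$. On the training sequence and the first
$\lfloor\nu/L^4\rfloor$ message symbols, the squared Hellinger distance
between the two joint laws is at most
$2\nu(\eta+d/\ell)/L^4\le C/L^4$. So we may compute under the source $q$.
By convexity and~\eqref{eq:basic}, the divergence of $Q'$ from this source
is at most $C\sum_{t<N'}1/\lambda_t\le C/L^3$. The event that
$q(x^t)\ge2Q'(x^t)$ for some $t<N'$ is at least twice as likely under $q$
as under $Q'$. By Pinsker's inequality, its probability is at most $C/L$.

Outside that event the test statistic is at most $tD(p_t\|q)+O(1)$, by
Lemma~\ref{lem:stirling}. Agrawal~\cite{Agrawal} proves that
$\E e^{\zeta sD(p_s\|q)}\le(1-\zeta)^{-d}$ for every source $q$, every
$s\ge1$, and $0\le\zeta<1$. For fixed $s$, the process
$e^{sD(p_t\|q)/2}$ is a convex function of the backward martingale $p_t$,
so it is a backward submartingale (a device used in~\cite{MR}). Doob's
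inequality gives
$\Pr\{\max_{s\le t\le2s}tD(p_t\|q)\ge8L_1\}\le2^d/L^2$. Sum over $O(L)$
dyadic intervals.

\emph{Converse.} The bound $L_1-O(1)$ follows from
Theorem~\ref{thm:main}. It remains to prove $cL/k-O(1)$, and we may assume
$L/k$ large. Let $P_T$ be the point mass at symbol $1$. On the all-ones
message, one of the $k+1$ intervals between consecutive powers of
$N^{1/(k+1)}$ has no revision in its interior. So $\lambda_t$ equals a
constant $\lambda$ on an interval $[a,b)\subset[1,N)$, with $a$ an integer
and $\ln(b/a)\ge L/(k+1)-\ln2$. Put $s=\sqrt{ab}$.

If $\lambda\le s$, take $P_S=P_T$. Full weight is best at every step and
costs $O(1)$ over $t<N$. The selector pays at least
$\sum_{s\le t<b}d/(4t+m)$. Its excess is at least $c\ln(b/a)-O(1)$.

If $\lambda>s$, draw $\theta(2),\dots,\theta(m)$ independently and
uniformly from $[\frac1{4ma},\frac1{2ma}]$. Consider the event that the
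first symbol other than $1$ occurs at a position in $(a,2a]$. It has
$M$-probability at least $c$ and $Q$-probability at most $da/s$. So
$D_n(M\|Q)\ge c\ln(b/a)-O(1)$. Each of these $d$ coordinates is estimated
by $p_n$ with variance at most $1/(an)$. The entropy argument of
Lemma~\ref{lem:shell} then gives $I(\theta;x^n)\ge\frac d2\ln(n/a)-O(1)$.
Lemma~\ref{lem:stirling} with effective length $a$ and $p'=\theta$ gives
$R^*\le\frac d2\ln(n/a)+O(1)$. Apply~\eqref{eq:decomp}.
\end{proof}

\subsection{Complexity of the Selectors}

A new symbol changes only $O(1)$ terms of
$G_t=\sum_xn_x(t)\ln(n_x(t)/q(x))-t\ln t$, and adds $O(1)$ terms to the
ladder statistic. Each selector therefore needs $O(1)$ arithmetic
operations and logarithms per symbol beyond the KT coder, and $O(m)$ work
per revision to rebuild the table. All decisions depend only on the
training data and the decoded prefix, so no side information is sent.

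\section{Conclusions}\label{sec:concl}

Not knowing the mismatch costs $\ln\ln N+O(1)$ nats. A budget of $k$
revisions adds an iterated logarithm, which shrinks by one level with each
pair of revisions. One pair undoes one false alarm. For sources bounded
away from zero, the timing of the revisions matters more than their number
or the precision of the weight: three well-timed switches between $0$ and
$1$ asymptotically beat every rule tied to doubling times. With rare
symbols, a premium of order $\ln\ln N$ takes $\Theta(\ln N/\ln\ln N)$
revisions.

These are worst-case statements for a fixed alphabet. The additive
constants depend on $m$ and $\eps$ and have not been optimized. For a byte
alphabet and ordinary file sizes they may exceed the iterated logarithms,
so the results do not predict the ranking of the selectors on the corpora
of~\cite{Reznik}. The dependence of the revision law on the alphabet size
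remains open.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem{Reznik} Y.~A. Reznik, ``Optimal weighting of training data in
adaptive coding,'' arXiv:2609.27783, 2026.

\bibitem{IC} J.~G. Ibrahim and M.-H. Chen, ``Power prior distributions for
regression models,'' \emph{Statist. Sci.}, vol.~15, 2000.

\bibitem{KT} R.~E. Krichevsky and V.~K. Trofimov, ``The performance of
universal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{BF} A.~Beirami and F.~Fekri, ``Universal compression with side
information from a correlated source,'' arXiv:1901.03625, 2019.

\bibitem{ReznikPP} Y.~A. Reznik, ``The optimal discounting parameter of the
power prior under predictive log-loss,'' arXiv:2608.12159, 2026.

\bibitem{EGR} T.~van Erven, P.~Gr\"unwald, and S.~de Rooij, ``Catching up
faster by switching sooner,'' \emph{J. R. Stat. Soc. B}, vol.~74, 2012.

\bibitem{PG} S.~van der Pas and P.~Gr\"unwald, ``Almost the best of three
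worlds: risk, consistency and optional stopping for the switch criterion in
nested model selection,'' arXiv:1408.5724.

\bibitem{Viele} K.~Viele \emph{et al.}, ``Use of historical control data for
assessing treatment effects in clinical trials,'' \emph{Pharm. Stat.},
vol.~13, 2014.

\bibitem{Farrell} R.~H. Farrell, ``Asymptotic behavior of expected sample
size in certain one sided tests,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

\bibitem{Zh} M.~Zhitlukhin, ``A sequential test for the drift of a Brownian
motion with a possibility to change a decision,'' arXiv:2007.12936, 2020.

\bibitem{AT} J.~Altschuler and K.~Talwar, ``Online learning over a finite
action set with limited switching,'' arXiv:1803.01548, 2018.

\bibitem{Brody} J.~Brody, A.~Chakrabarti, R.~Kondapally, D.~P. Woodruff, and
G.~Yaroslavtsev, ``Certifying equality with limited interaction,''
\emph{Algorithmica}, vol.~76, 2016.

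\bibitem{MF} N.~Merhav and M.~Feder, ``Universal prediction,''
\emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{Lai} T.~L. Lai, ``Boundary crossing problems for sample means,''
\emph{Ann. Probab.}, vol.~16, 1988.

\bibitem{Robbins} H.~Robbins, ``Statistical methods related to the law of
the iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.

\bibitem{Agrawal} R.~Agrawal, ``Finite-sample concentration of the
multinomial in relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~66,
2020.

\bibitem{MR} T.~Manole and A.~Ramdas, ``Martingale methods for sequential
estimation of convex functionals and divergences,'' \emph{IEEE Trans. Inf.
Theory}, vol.~69, 2023.

\end{thebibliography}
\end{document}
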